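# ATTAINING THE NOISE LIMIT FOR PRIVATE RANDOM-FEATURE KERNEL MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel mean can be released privately by publishing a random Fourier map and a noisy feature average. For Gaussian scale mixtures with $r$ independent frequencies, the exact privacy profile is known. The required variance tends to $(1-\kappa)/2$ times the uniform-sensitivity variance, where $\kappa$ is the kernel value at the input diameter. The optimal frequency design on bounded domains was left open. We solve this problem exactly on boxes and all other polytopes when $r$ is sufficiently large. Changing only the dependence among the frequencies gives a purely Gaussian profile that attains the limit at finite $r$, for every realized map. For small $\delta$, no design does better. On any bounded domain in dimension $p\ge2$, we reduce the excess over the limit from $\Theta(1/r)$ to $\exp(-c\,r^{1/(p-1)}\log r)$. Under a moment condition, this is optimal on balls up to the value of $c$. On the full space, the optimal excess over all designs, resonant or not, is $\Theta(1/r)$.

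## 1 INTRODUCTION

Random Fourier features compress a kernel mean into a finite vector (Rahimi & Recht, 2007). With Gaussian noise added, this vector supports private queries and data synthesis (Balog et al., 2018; Harder et al., 2021). The usual calibration allows two unit feature vectors to be antipodal, which gives sensitivity $2/n$ for $n$ records.

Anonymous (2027) replaced this bound by the exact profile of the map and mean released together. With independent frequencies, the variance relative to the usual calibration tends to $v_*=(1-\kappa)/2$. That work also proves that independence is optimal among nonresonant designs on $\mathbb R^p$, and leaves the optimal design on bounded domains open.

Independent sampling reaches $v_*$ only in the limit. Its guarantee is also an average over maps. At a fixed feature count the saving vanishes as $\delta\to0$, and it does not cover records chosen after the map is published.

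We remove these losses on polytopes, keeping the marginal frequency law, the equal feature weights and the map-independent isotropic noise. We also determine the optimal rate on balls and on the full space. The table gives the excess over $v_*$ at fixed dimension, fixed $\varepsilon>0$ and fixed small $\delta$.

| Domain | Independent frequencies | Optimum over all designs |
|---|---|---|
| Box or polytope | $\Theta(1/r)$ | exactly $0$ for $r\ge r_0$ |
| Ball, $p\ge2$ | $\Theta(1/r)$ | $\exp(-\Theta(r^{1/(p-1)}\log r))$ |
| $\mathbb R^p$ | $\Theta(1/r)$ | $\Theta(1/r)$ |

The upper bound for balls holds on every bounded domain. The matching lower bound assumes a moment condition that the RBF and rational-quadratic kernels satisfy.

The main obstacle is that the prescribed marginals force arbitrarily large frequencies to occur, while the approximate kernel must never fall below $\kappa$. We stop a Brownian motion to group all large frequencies into clusters that cancel at the diameter. We then balance the remaining bounded frequencies exactly.

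**Relation to prior work.** The model, the profile identity and the limit $v_*$ are due to Anonymous (2027). The value $v_*$ corresponds to the RKHS sensitivity used by the infinite-dimensional mechanism of Hall et al. (2013). Chatalic et al. (2021) show that the uniform sensitivity bound is sharp for nonresonant maps on the full space. Orthogonal features and transport couplings reduce approximation variance while keeping the marginals (Yu et al., 2016; Reid et al., 2025). Quadrature and calibrated features satisfy exact moment identities through unequal weights (Dao et al., 2017; Munkhoeva et al., 2018; Belhadji et al., 2024; Eguchi, 2026). Our problem requires equal weights, exact marginals and an almost sure inequality over a continuum of inputs. The couplings with constant sum that we use belong to the theory of complete mixability (Gaffke & Rüschendorf, 1981; Wang & Wang, 2011).

## 2 MEAN RELEASE WITH COUPLED FREQUENCIES

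The dataset $D=(x_1,\dots,x_n)$ lies in a public domain $\mathcal X\subseteq\mathbb R^p$ of diameter $L\in(0,\infty]$. Neighboring datasets differ by replacing one record. Positive constants $c,C$ may change between lines. They may depend on the domain, kernel and privacy target, but never on $r$ or the design.

### 2.1 Frequency designs

Let $\nu$ be any probability law on $(0,\infty)$. Let $\Lambda$ be the law of $\sqrt S\,G$ for independent $S\sim\nu$ and $G\sim N(0,I_p)$. The kernel and its value at the diameter are

$$k(z)=\mathbb E e^{-S\|z\|^2/2},\qquad \kappa=\mathbb E e^{-SL^2/2},$$

with $\kappa=0$ when $L=\infty$. This family contains the RBF, rational-quadratic and Matérn kernels.

A *design* $\mathcal E$ of size $r$ is a joint law of $\Omega=(\omega_1,\dots,\omega_r)$ with every marginal equal to $\Lambda$. Any random list whose expected empirical measure is $\Lambda$ becomes a design after a uniform shuffle. The feature map and its kernel are

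$$\phi_\Omega(x)=r^{-1/2}(\cos\omega_j^\top x,\ \sin\omega_j^\top x)_{j\le r},\qquad \widehat k(z)=\frac1r\sum_{j=1}^r\cos\omega_j^\top z .$$

Every design has unit-norm features and satisfies $\mathbb E\widehat k=k$.

### 2.2 Profile and required variance

The release is $(\Omega,\ n^{-1}\sum_i\phi_\Omega(x_i)+\sigma Z)$, with independent $Z\sim N(0,I_{2r})$ and deterministic $\sigma$. Its profile $\delta_{\mathcal E}(\varepsilon;\sigma)$ is the least $\delta$ for which it is $(\varepsilon,\delta)$-DP.

Two Gaussians with identity covariance and means at distance $t$ have hockey-stick divergence

$$g_\varepsilon(t)=\Phi(t/2-\varepsilon/t)-e^\varepsilon\Phi(-t/2-\varepsilon/t),\qquad g_\varepsilon(0)=0$$

(Balle & Wang, 2018). This function is continuous and increasing. Conditioning on the public map gives, for any design,

$$\delta_{\mathcal E}(\varepsilon;\sigma)=\sup_{z\in\mathcal X-\mathcal X}\mathbb E\,g_\varepsilon\!\left(\frac{\sqrt{2(1-\widehat k(z))}}{n\sigma}\right)\tag{1}$$

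(Anonymous, 2027, Equations (10) and (11)).

Let $\tau$ solve $g_\varepsilon(\tau)=\delta$, so that $\sigma_G=2/(n\tau)$ is the uniform-sensitivity scale. Define

$$V(\mathcal E)=\inf\{\sigma^2/\sigma_G^2:\delta_{\mathcal E}(\varepsilon;\sigma)\le\delta\},\qquad V_r=\inf_{\mathcal E\text{ of size }r}V(\mathcal E),\qquad v_*=\frac{1-\kappa}{2}.$$

### 2.3 Guarantees for every map

A design has *slack* $\eta\ge0$ if, almost surely,

$$\widehat k(z)\ge\kappa-\eta\quad\text{for all }z\in\mathcal X-\mathcal X .$$

After discarding a null set, every realized map then has sensitivity at most $\sqrt{2(1-\kappa+\eta)}/n$. Hence

$$V(\mathcal E)\le v_*+\eta/2\quad\text{at every privacy target}.\tag{2}$$

The release satisfies Gaussian differential privacy (Dong et al., 2022) conditionally on the map. The map can therefore be published before the records are chosen, and reused under composition.

## 3 OPTIMAL DESIGNS AND SHARP RATES

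### 3.1 The cost of a fluctuating kernel

Our constructions do not depend on the privacy target. Our optimality statements concern *regular* targets, meaning

$$\varepsilon>0,\qquad 0<\delta<g_\varepsilon\!\left(\sqrt{(1-\kappa)\big(\sqrt{1+\varepsilon^2}-1\big)}\right).\tag{3}$$

For example, if $\varepsilon=1$ and $\kappa\le1/2$, every $\delta\le10^{-3}$ qualifies.

**Lemma 1 (Kernel variance determines the excess).** *At a regular target, every design satisfies*

$$\sup_z\Big[\tfrac{1-k(z)}2+c\operatorname{Var}\widehat k(z)\Big]\le V(\mathcal E)\le\sup_z\Big[\tfrac{1-k(z)}2+C\operatorname{Var}\widehat k(z)\Big],$$

*where $z$ ranges over the closure of $\mathcal X-\mathcal X$. In particular, $V_r\ge v_*$ for every $r$.*

Appendix A proves the lemma by convexity. To attain $v_*$ on a bounded domain, a design must make $\widehat k(z)$ deterministic at each displacement of length $L$.

### 3.2 Exact attainment on polytopes

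**Theorem 2 (Optimal design and its exact profile).** *Let $\nu$ be arbitrary, and let $\mathcal X$ be contained in a convex polytope of the same diameter $L<\infty$. There is $r_0=r_0(\mathcal X,\nu)$ such that, for every $r\ge r_0$, some design $\mathcal E_r$ of size $r$ has slack zero. For all $\varepsilon\ge0$ and $\sigma>0$, its profile is*

$$\delta_{\mathcal E_r}(\varepsilon;\sigma)=g_\varepsilon\!\left(\frac{\sqrt{2(1-\kappa)}}{n\sigma}\right).\tag{4}$$

*This one design is optimal at every regular target, and $V_r=V(\mathcal E_r)=(1-\kappa)/2$.*

The theorem covers all boxes, all finite domains and all bounded subsets of the line. The right side of (4) is the limit, as $r\to\infty$, of the profile in Theorem 2 of Anonymous (2027).

A polytope has finitely many displacements of length $L$. We build blocks of frequencies whose kernel equals $\kappa$ at these displacements and departs from $\kappa$ at a bounded rate, however large the frequencies are. The true kernel rises at least linearly away from them. Stratified sampling of blocks transfers this rise to every realization. Appendices B and C.1 give the proof.

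### 3.3 General bounded domains

A ball has a whole sphere of displacements of length $L$. The next theorem gives the optimal rate in this case.

**Theorem 3 (Sharp rate on bounded domains).** *Let $p\ge2$ and $L<\infty$.*

*(a) For every $\nu$ and all large $r$, some design of size $r$ has slack $\exp(-c\,r^{1/(p-1)}\log r)$ on every domain of diameter $L$ in $\mathbb R^p$.*

*(b) If $\mathcal X$ is a ball and $\mathbb ES^{(p-1)/2}<\infty$, then at each regular target and for all large $r$,*

$$\exp\big(-C\,r^{1/(p-1)}\log r\big)\le V_r-v_*\le\exp\big(-c\,r^{1/(p-1)}\log r\big).$$

The construction places frequencies on translated spheres (Appendix C.2). The lower bound detects a single extreme frequency by evaluating $\widehat k$ at complex displacements (Appendix D).

### 3.4 Explicit bounds and the full space

The preceding theorems fix the dimension. Simpler designs have larger slack, but their bounds are explicit and useful at feature counts polynomial in $p$.

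**Theorem 4 (Bounds at every feature count).** *Let $r\ge2$.*

*(a) If $L$ and $\mathbb ES$ are finite, some design of size $r$ has slack*

$$\frac{2L\sqrt{p\,\mathbb ES}+\sqrt{2\log r}}{\sqrt r}+\frac2r .$$

*(b) If $L=\infty$, some design of size $r$ has slack $3/\sqrt r$, for every $p$ and $\nu$.*

*(c) If $\mathcal X=\mathbb R^p$, then $V_r=1/2+\Theta(1/r)$ at each regular target.*

### 3.5 Comparison with independent and orthogonal frequencies

**Corollary 5 (Loss of the standard designs).** *Let $\mathcal E$ be the independent or the block-orthogonal design calibrated by Anonymous (2027). At a regular target, $V(\mathcal E)\ge v_*+c/r$, and the independent design has $V(\mathcal E)=v_*+\Theta(1/r)$. For fixed $r$ and $\varepsilon>0$, both designs have $V(\mathcal E)\to1$ as $\delta\to0$.*

Both designs are therefore strictly suboptimal on every bounded domain once $r$ is large. On a polytope with $r\ge r_0$ fixed, the ratio of their variance to ours tends to $2/(1-\kappa)$ as $\delta\to0$. This factor exceeds two and is arbitrarily large on small domains.

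On $\mathbb R^p$, the limiting ratio is at least $2/(1+3/\sqrt r)$ by Theorem 4(b). Anonymous (2027) observed that resonance can help near $\varepsilon=0$. For large $r$ and sufficiently small $\delta$, it nearly halves the variance of the best nonresonant design. Appendix E proves Theorem 4 and Corollary 5.

## 4 QUERY ERROR AND FEATURE COUNT

### 4.1 Approximation error

A kernel query at $x_\star\in\mathcal X$ has mean squared error $A+\sigma^2$, where $A$ is the variance of $n^{-1}\sum_i\widehat k(x_i-x_\star)$ (Anonymous, 2027, Equation (19)). For independent frequencies, $A$ is a positive multiple of $1/r$ unless every record equals $x_\star$. On polytopes, both terms can be improved together.

**Proposition 6.** *The designs in Theorem 2 can be chosen so that $A=o(1/r)$, uniformly over datasets and queries in $\mathcal X$.*

The designs in Theorems 3(a) and 4(b) are built to reduce noise, and their approximation error need not vanish. Concatenating independent designs of sizes in $[b,2b)$ preserves the largest of their slacks and gives $A\le2b/r$. For Theorem 3(a), the choice $b=\lceil(\log r)^{p-1}\rceil$ gives slack $r^{-c\log\log r}$ and $A=O((\log r)^{p-1}/r)$.

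### 4.2 Dependence on dimension

Our proof gives no explicit value of $r_0$. No construction can make it polynomial in the dimension.

**Proposition 7.** *Fix $L<\infty$ and $S\equiv1$, and let $\mathcal X$ be a cube of diameter $L$ in $\mathbb R^p$. For large $p$, a design with slack zero has $r\ge\exp(c\,p^{2/3})$, with $c$ independent of $p$.*

Appendix F proves both propositions.

## 5 DISCUSSION

The geometry of the farthest input pairs governs how closely finitely many features can approach the noise limit. The optimum equals the limit on polytopes and approaches it faster than any power of $r$ on all bounded domains. The results are theoretical, and we report no experiments. In high dimension, the designs of Theorem 4 are the ones available at moderate feature counts.

Optimality needs some restriction such as (3). At $\varepsilon=0$ the divergence is strictly concave in the squared distance, so fluctuations reduce it. We have not determined the exact optimum below $r_0$, the lower bound on balls without the moment condition, or the best coefficient of $1/r$ on the full space.

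## AI USE STATEMENT

An AI system derived the results and wrote this manuscript.

## A KERNEL VARIANCE AND REQUIRED NOISE

We prove Lemma 1 by locating the range on which the divergence is convex in the squared distance.

Put $\gamma(u)=g_\varepsilon(\sqrt u)$. Since $g_\varepsilon'(t)=\Phi'(t/2-\varepsilon/t)$,

$$\gamma'(u)=\frac{e^{\varepsilon/2-u/8-\varepsilon^2/(2u)}}{2\sqrt{2\pi u}},\qquad \frac{\gamma''(u)}{\gamma'(u)}=\frac{4\varepsilon^2-4u-u^2}{8u^2}.$$

Thus $\gamma\in C^2[0,\infty)$, and $\gamma''>0$ on $(0,u_\varepsilon)$, where $u_\varepsilon=2(\sqrt{1+\varepsilon^2}-1)$. Condition (3) says that $\tau^2/v_*<u_\varepsilon$. Choose $v_0\in(0,v_*)$ with $\tau^2/v_0<u_\varepsilon$.

On $[0,1/v_0]$, the function $f(x)=\gamma(\tau^2x)$ is strictly convex, with $f(0)=0$, $f(1)=\delta$ and $f''(1)>0$. By compactness, on this interval

$$f(x)\ge\delta+f'(1)\big[(x-1)+c(x-1)^2\big].\tag{5}$$

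Let $A_z=(1-\widehat k(z))/2\in[0,1]$, so that $\sup_z\mathbb EA_z=v_*$. By (1), a ratio $v=\sigma^2/\sigma_G^2$ is feasible exactly when $\mathbb Ef(A_z/v)\le\delta$ for all $z$. Bounded convergence lets us include the closure of $\mathcal X-\mathcal X$. The ratio $1$ is feasible, and increasing a ratio preserves feasibility.

**Lower bound.** Let $v\le1$ be feasible and put $w=\max\{v,v_0\}$. Taking expectations in (5) at $x=A_z/w$ gives

$$w\ge\mathbb EA_z+c\operatorname{Var}(A_z)/w\ge\mathbb EA_z+c\operatorname{Var}A_z .$$

The supremum over $z$ shows that $w\ge v_*>v_0$. Hence $w=v$, and the lower bound follows.

**Upper bound.** Put $C=\max_{[0,1/v_0]}f''/(2\delta v_*)$ and $v=\sup_z[\mathbb EA_z+C\operatorname{Var}A_z]\ge v_*$. Convexity gives $f(x)\le\delta x$ on $[0,1]$. Taylor's theorem about the mean then gives

$$\mathbb Ef(A_z/v)\le f(\mathbb EA_z/v)+\frac{C\delta v_*}{v^2}\operatorname{Var}A_z\le\frac\delta v\big[\mathbb EA_z+C\operatorname{Var}A_z\big]\le\delta .$$

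So $v$ is feasible. ∎

## B FROM EXACT BALANCE TO A GLOBAL INEQUALITY

We first prove two auxiliary coupling facts, for which we claim no novelty. The first is systematic sampling (Madow, 1949). The second uses sums of dependent uniform variables, studied in general by Mao et al. (2019). We then combine them to enforce $\widehat k\ge\kappa$ on a continuum.

A coupling of copies of a function $Y(\xi)$ lifts to a coupling of copies of $\xi$ by sampling from the conditional law given $Y$. All our spaces are standard Borel, so these conditional laws exist.

### B.1 Two coupling facts

**Lemma 8.** *Let $Y$ take values in a separable Banach space, with $\|Y\|\le b$, and let $\theta>0$. For all large $N$, there is a coupling of $N$ copies of $Y$ whose average is almost surely within $\theta$ of $\mathbb EY$. In $\mathbb R^M$, the threshold depends only on $b,\theta,M$.*

*Proof.* Partition the space into cells $A_1,\dots,A_J$ of diameter at most $s$ and a remainder $A_0$ of probability at most $s$. In $\mathbb R^M$, the number $J$ can be chosen to depend only on $b,s,M$. Divide $[0,1)$ into intervals of lengths $p_j=\Pr(Y\in A_j)$.

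Draw one uniform $U$. If $U+i/N$ modulo one lies in interval $j$, draw $Y_i$ from the law of $Y$ given $A_j$. Each $Y_i$ has the law of $Y$, and cell $j$ is used $N_j$ times, with $|N_j-Np_j|\le1$.

Replacing each $Y_i$ by its cell mean changes the average by at most $s+2b(s+1/N)$. Replacing $N_j/N$ by $p_j$ changes it by at most $b(J+1)/N$. Take $s$ small and then $N$ large. ∎

Say that a law on $\mathbb R^M$ *dominates a cube* if it is at least a positive multiple of Lebesgue measure on some axis-parallel cube.

**Lemma 9.** *Let $Y\in\mathbb R^M$ be bounded, with a law $P$ that dominates a cube. For all large $B$, there is a coupling of $B$ copies of $Y$ whose sum equals $B\,\mathbb EY$ almost surely.*

*Proof.* After an affine change, $P\ge\alpha\,\mathcal U$, where $\mathcal U$ is uniform on $[0,1]^M$ and $0<\alpha\le1/2$. Put

$$q=\lfloor\alpha B/(4M)\rfloor,\qquad P'=\frac{BP-4Mq\,\mathcal U}{B-4Mq}.$$

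The probability laws $P'$ are supported in one bounded set. For large $B$, Lemma 8 therefore couples $B-4Mq$ vectors of law $P'$ so that their centered sum $\Delta$ satisfies $\|\Delta\|_\infty<q/2$.

We cancel $\Delta$ with $4Mq$ vectors of law $\mathcal U$. Fix a coordinate $l$, and let $e=1/2-\Delta_l/q\in(0,1)$. Draw fresh independent uniforms $U,U'$ on $[0,1]$ and put $I=\mathbf 1\{U>e\}$. Since $\mathbb Ee=1/2$, the bit $I$ is fair. Each of

$$U,\qquad e-U+I,\qquad \frac{1-I+U'}2,\qquad \frac{2-I-U'}2$$

is uniform on $[0,1]$, and their sum is $2-\Delta_l/q$. Use them as coordinate $l$ of four vectors. Fill the other coordinates with $X,\mathbf 1-X,X,\mathbf 1-X$, for a fresh uniform $X\in[0,1]^{M-1}$. Each vector has law $\mathcal U$.

Do this $q$ times for every $l$. The new vectors sum to $2Mq\mathbf 1-\Delta$, so the total of all $B$ vectors is deterministic. After a shuffle each vector has law $P$, and the total must equal $B\,\mathbb EY$. ∎

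### B.2 The global inequality

Let $K$ be either the closed ball of radius $L$ about the origin, or a convex polytope in that ball that meets its boundary. Put $K_*=\{z\in K:\|z\|=L\}$ and $d(z)=\operatorname{dist}(z,K_*)$. We claim that

$$k(z)-\kappa\ge c_0\,d(z)\quad\text{on }K\tag{6}$$

for some $c_0>0$.

Convexity of the exponential gives $k(z)-\kappa\ge\frac12(L^2-\|z\|^2)\,\mathbb E[Se^{-SL^2/2}]$. For the ball, $L^2-\|z\|^2\ge L\,d(z)$.

For a polytope, $K_*$ consists of vertices, because the ball is strictly convex. Write $z=\sum_i\lambda_iv_i$ as a convex combination of the vertices, and let $\lambda=\max\{\lambda_i:v_i\in K_*\}$. The number $L^2-v_i^\top v_j$ is positive unless $i=j$ and $v_i\in K_*$. Hence

$$L^2-\|z\|^2=\sum_{i,j}\lambda_i\lambda_j(L^2-v_i^\top v_j)\ge c\Big(1-\sum_{v_i\in K_*}\lambda_i^2\Big)\ge c(1-\lambda)\ge\frac{c\,d(z)}{2L}.$$

This proves (6).

**Proposition 10.** *Let $h_\xi$ be a smooth function on $\mathbb R^p$ depending measurably on a random parameter $\xi$, with $|h_\xi|\le1$ and $\mathbb Eh_\xi=k$. Assume the following.*

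*(i) For a deterministic $C_0$, $|h_\xi(z)-h_\xi(z')|\le C_0\|z-z'\|$ for all $z\in K$ and $z'\in K_*$.*

*(ii) There is a bounded $Y(\xi)\in\mathbb R^M$, whose law dominates a cube, such that for each $z\in K_*$ the value $h_\xi(z)$ is a fixed coordinate of $Y(\xi)$.*

*Then, for all large $N$, some coupling of $N$ copies of $\xi$ satisfies $N^{-1}\sum_ih_{\xi_i}\ge\kappa$ throughout $K$, almost surely.*

*Proof.* By (ii) and Lemma 9, there is $B$ with the following property. For every $B'\ge B$, some coupled block of $B'$ copies has an average $H$ equal to $\kappa$ on $K_*$. By (i), every such block satisfies

$$|H-\kappa|\le C_0\,d\quad\text{on }K.\tag{7}$$

For a block of size $B$, regard $Q=(H-\kappa)/d$ as a bounded continuous function on $K\setminus K_*$, with the supremum norm. Among $C^1$ functions on the ball that equal $\kappa$ on $K_*$, the map $H\mapsto Q$ is Lipschitz by the mean value theorem. Since $C^1$ of the ball is separable, $Q$ is a random element of a separable Banach space. It has $\|Q\|\le C_0$ by (7), and $\mathbb EQ\ge c_0$ pointwise by (6).

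Write $N=qB+B'$ with $B\le B'<2B$. For large $q$, Lemma 8 couples $q$ blocks of size $B$ so that the average of their functions $Q$ is at least $c_0/2$ everywhere. Add one block of size $B'$. By (7),

$$\sum_{i=1}^N(h_{\xi_i}-\kappa)\ge(qBc_0/2-2BC_0)\,d\quad\text{on }K.$$

The right side is nonnegative for large $q$. ∎

## C DESIGNS ON BOUNDED DOMAINS

A single cosine with frequency drawn from $\Lambda$ violates condition (i), because the frequency is unbounded. We now decompose $\Lambda$ into pieces that satisfy it.

Let $W$ be a standard Brownian motion in $\mathbb R^p$, started at zero and independent of $S$. Then $W(S)\sim\Lambda$. We use two standard facts.

**Killed motion.** Brownian motion killed on leaving a bounded connected open set $O\ni0$ has a continuous, strictly positive transition density in $O$. Integrate this density over a compact time interval of positive $\nu$-mass. It follows that the law of $W(S)$, restricted to the event of no exit by time $S$, is at least a positive multiple of Lebesgue measure on a ball about zero.

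**Splitting the feature count.** For a fixed integer $b\ge1$, every large $r$ can be written as

$$r=bm+(b+1)m',\qquad m,m'\ge r/(4b),\tag{8}$$

with integers $m,m'$. Take $m'$ to be the least integer that is at least $r/(4b)$ and congruent to $r$ modulo $b$.

### C.1 Polytopes: proof of Theorem 2

Let $P\supseteq\mathcal X$ be the polytope and put $K=P-P$. Then $K_*=\{\pm z_1,\dots,\pm z_M\}$, with the $z_i$ distinct up to sign. Choose an orthonormal basis $e_1,\dots,e_p$ with every $e_l^\top z_i\ne0$, and put $a_{il}=\pi/(2|e_l^\top z_i|)$.

**Clusters.** For $v\in\mathbb R^p$ and $l\le p$, a *cluster* is the list of $2^M$ points

$$v+e_l\sum_{i=1}^M\epsilon_ia_{il},\qquad\epsilon\in\{\pm1\}^M .$$

The average of $\cos\omega^\top z$ over the cluster is

$$\cos(v^\top z)\prod_{i=1}^M\cos(a_{il}\,e_l^\top z).\tag{9}$$

The $i$th factor of the product vanishes at $\pm z_i$. Thus (9) has absolute value at most $a_{il}\|z\mp z_i\|$, for every $v$.

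**Decomposing the spectrum.** For each coordinate $l$, put $T_{0l}=0$ and

$$T_{il}=\inf\{t>T_{i-1,l}:|W_l(t)-W_l(T_{i-1,l})|=a_{il}\},\qquad 1\le i\le M.$$

By symmetry and the strong Markov property, the signs of these $M$ increments are independent and uniform. They are also independent of the collection formed by the stopping times, the increments of $W_l$ after $T_{Ml}$, the other coordinates and $S$.

Let $E$ be the event that $T_{Ml}\le S$ for some $l$. On $E$, take the least such $l$ and put $v=W(S)-e_lW_l(T_{Ml})$. Given $E$, $l$ and $v$, the point $W(S)$ is uniform on the corresponding cluster.

Outside $E$, we have $|W_l(S)|\le\sum_ia_{il}$ for every $l$. The complement of $E$ contains the event that $W$ stays in $\prod_l(-a_{1l},a_{1l})$ through time $S$. Therefore

$$\Lambda=\beta\Lambda_1+(1-\beta)\Lambda_0,\qquad\beta=\Pr(E)<1.$$

Here $\Lambda_1$ is the expected empirical measure of a random cluster. The law $\Lambda_0$ has bounded support and is at least a positive multiple of Lebesgue measure on an open ball $O_0$.

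**Lists of a given length.** For an integer $b\ge M$, put $q=\lfloor b/2^M\rfloor$ and $\beta'=\beta b/(q2^M)$. For all large $b$ we have $\beta'<1$. Form a random list $\xi$ of length $b$ as follows.

- With probability $\beta'$, take $q$ independent random clusters and $b-q2^M$ draws from $\Lambda_0$.
- Otherwise, take $b$ independent draws from $\Lambda_0$.

The expected empirical measure of $\xi$ is $\Lambda$. Let $h_\xi$ be its average cosine. Condition (i) follows from (9) and the bounded support of $\Lambda_0$.

For (ii), let $F(\omega)=(\cos\omega^\top z_i)_{i\le M}$, and let $Y(\xi)$ be the average of $F$ over the list. The directional derivatives of $F$ at points of $O_0$ span $\mathbb R^M$. Otherwise a nontrivial combination of its coordinates would be constant on $O_0$, and hence everywhere by analyticity. That contradicts the linear independence of distinct characters.

Since $b\ge M$, the map $(\omega_j)_{j\le b}\mapsto b^{-1}\sum_jF(\omega_j)$ thus has surjective derivative at some point of $O_0^b$. Near that point it is a coordinate projection after a smooth change of variables. The second branch has positive probability, so the law of $Y$ dominates a cube.

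**Conclusion.** Proposition 10 gives designs with slack zero of size $bN$ for all large $N$. The same holds with $b+1$ in place of $b$. By (8), concatenating two such designs gives every large size $r$.

Slack zero and (1) give the upper bound in (4). For the reverse bound, take displacements $y_t\in\mathcal X-\mathcal X$ with $\|y_t\|\to L$. The variables $\widehat k(y_t)-\kappa$ are nonnegative and their means tend to zero. They therefore tend to zero in probability, and bounded convergence gives equality. Optimality follows from Lemma 1. ∎

### C.2 Arbitrary bounded domains: proof of Theorem 3(a)

Take $K=\{z:\|z\|\le L\}$, which contains $\mathcal X-\mathcal X$. Let $\psi(u)=\mathbb E\cos(u\Theta_1)$, for $\Theta$ uniform on the unit sphere. This function is analytic, nonconstant and 1-Lipschitz. It is a multiple of $u^{1-p/2}J_{p/2-1}(u)$, so it has a positive zero $u_0$. Put $a=u_0/L$.

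**Decomposing the spectrum.** We use one step of the walk on spheres (Muller, 1956). Let $T$ be the first time that $\|W\|=a$, and define

$$\xi=(v,\rho)=\begin{cases}(W(S)-W(T),\ a),&T\le S,\\ (0,\ \|W(S)\|),&T>S.\end{cases}$$

The exit point $W(T)$ is uniform on its sphere, and independent of $T$, $S$ and the later increments. The event $\{T>S\}$ is rotation invariant. In both cases, given $\xi$, the point $W(S)$ is therefore uniform on the sphere with center $v$ and radius $\rho$. It follows that

$$h_\xi(z)=\cos(v^\top z)\,\psi(\rho\|z\|)$$

has mean $k$.

Either $v=0$ or $\psi(\rho L)=0$. So $h_\xi$ is constant on $K_*$, with value $Y=\psi(\rho L)$. Condition (i) holds with $C_0=a$. This is immediate when $v=0$. When $\rho=a$, it follows from $|h_\xi(z)|\le|\psi(a\|z\|)-\psi(aL)|$.

By the fact on killed motion, the law of $\rho$ dominates an interval. On a subinterval, $\rho\mapsto\psi(\rho L)$ has nonzero derivative. Hence the law of $Y$ dominates an interval, which is (ii). Fix $N$ such that the conclusion of Proposition 10 holds for both $N$ and $N+1$.

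**Replacing spheres by points.** A spherical $t$-design is a finite list on the unit sphere whose average equals the spherical mean for every polynomial of degree at most $t$. Bondarenko et al. (2013, Theorem 1) prove that the sphere in $\mathbb R^p$ carries one with exactly $m$ points for every $m\ge C_pt^{p-1}$.

Given such points $\theta_1,\dots,\theta_m$, replace each sphere $(v,\rho)$ by the frequencies $v+\rho U\theta_j$, where $U$ is an independent Haar orthogonal matrix. Each frequency has law $\Lambda$. For $z\in K$ we have $|\rho z^\top U\theta|\le u_0$ on the unit sphere. Taylor expansion of the exponential to degree $t$ gives

$$\Big|\frac1m\sum_{j=1}^me^{\mathrm i\rho z^\top U\theta_j}-\psi(\rho\|z\|)\Big|\le\eta:=\frac{2u_0^{t+1}}{(t+1)!}.$$

Multiplying by $e^{\mathrm iv^\top z}$ and taking real parts shows that the average cosine is within $\eta$ of $h_\xi$ on $K$. The $N$ coupled spheres thus give a design of size $Nm$ with slack $\eta$.

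Write $r=Nm+(N+1)m'$ as in (8), and concatenate the two corresponding designs. We may take $t=\lfloor(r/(4NC_p))^{1/(p-1)}\rfloor$ in both. Stirling's formula gives $\eta\le\exp(-c\,r^{1/(p-1)}\log r)$ for large $r$. ∎

## D THE MATCHING LOWER BOUND ON BALLS

We show that an average of $r$ cosines cannot be too close to $\kappa$ on a sphere. A positive definite test function isolates one frequency, as in lower bounds for positive quadrature (see Steinerberger, 2017). Here the test is applied on the complexified sphere, and the three-lines theorem returns the estimate to real points. In this appendix, $d=p-1$.

**Lemma 11.** *Fix $R_1,M_1>0$. Let $r\ge2$, and suppose that deterministic frequencies satisfy*

$$R:=\max_j\|\omega_j\|\ge R_1,\qquad\frac1r\sum_j(1+\|\omega_j\|)^d\le M_1 .$$

*Then $F=\widehat k-\kappa$ satisfies*

$$\mu:=\max_{\|z\|=L}|F(z)|\ge\exp(-C\,r^{1/d}\log r),$$

*where $C$ depends only on $p,L,R_1,M_1$.*

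*Proof.* The second assumption gives

$$(1+R)^d\le M_1r.\tag{10}$$

Write vectors as $\omega=(\omega^{(1)},\omega')\in\mathbb R\times\mathbb R^d$, and rotate so that one frequency is $(R,0)$. The function $F$ extends to an entire function on $\mathbb C^p$. On $\Xi=\{\xi\in\mathbb R^d:\|\xi\|\ge2L\}$, put

$$\beta=\sqrt{\|\xi\|^2-L^2}\ge L,\qquad\zeta(\xi)=(-\mathrm i\beta,\ \xi).$$

Summing over the $2r$ vectors $\pm\omega_j$ gives

$$e^{-R\beta}F(\zeta(\xi))=\frac1{2r}\sum_\omega e^{-(R-\omega^{(1)})\beta}e^{\mathrm i\xi^\top\omega'}-\kappa e^{-R\beta}.\tag{11}$$

**Step 1: an almost positive test.** For $N>0$, let $w(\xi)=\prod_{l=1}^d(1-|\xi_l|/N)_+$. This function is positive definite, takes values in $[0,1]$ and has integral $N^d$. Define

$$I(s,y)=\int_\Xi w(\xi)\,e^{-s\beta}\cos(\xi^\top y)\,d\xi .$$

We claim that, uniformly in $N$ and $y$,

$$|I(s,y)|\le Ce^{-Ls}\ \ (s\ge R_1),\qquad I(s,y)\ge-Ce^{-Ls}\ \ (s\ge0).\tag{12}$$

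The first bound follows from $e^{-s\beta}\le e^{-L(s-R_1)}e^{-R_1\beta}$, since $e^{-R_1\beta}$ is integrable on $\Xi$. For the second, it remains to show that $I\ge-C$.

The function $x\mapsto e^{-s\sqrt x}$ is completely monotone and equals one at zero. By Bernstein's theorem, $e^{-s\beta}$ is a probability mixture of the functions $e^{-\theta\beta^2}$ with $\theta\ge0$. We bound the integral for each $\theta$.

- If $\theta\ge1$, its absolute value is at most $\int_\Xi e^{-\beta^2}d\xi$.
- If $\theta<1$, the function $e^{\theta L^2}w(\xi)e^{-\theta\|\xi\|^2}$ is integrable and positive definite on $\mathbb R^d$, so its cosine transform is nonnegative. Removing the ball $\|\xi\|<2L$ changes the integral by at most $e^{L^2}$ times the volume of that ball.

This proves (12).

**Step 2: a large value at a complex point.** Integrate the real part of (11) against $w$ over $\Xi$, and call the result $J$. The frequency $(R,0)$ contributes $I(0,0)/(2r)\ge(N^d-C)/(2r)$. Applying (12) to the other terms gives

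$$J\ge\frac{N^d-C}{2r}-\frac Cr\sum_je^{-L(R-\|\omega_j\|)}-Ce^{-LR}.$$

For $0\le x\le R$, we have $1+R\le(1+x)(1+R-x)$. Hence $e^{-L(R-x)}\le C(1+x)^d/(1+R)^d$. The moment assumption and (10) now give

$$J\ge\frac{N^d}{2r}-\frac{C_1}{(1+R)^d},$$

with $C_1$ independent of $N$.

Choose $N=(4C_1r)^{1/d}/(1+R)$, so that $J\ge N^d/(4r)$. Since $\int w=N^d$ and $e^{-R\beta}\le1$, some $\xi$ with $2L\le\|\xi\|\le\sqrt d\,N$ satisfies

$$|F(\zeta(\xi))|\ge\frac1{4r}.$$

**Step 3: returning to the real sphere.** For this $\xi$, define the entire function

$$f(\theta)=F\big(L\sin\theta,\ L\cos\theta\cdot\xi/\|\xi\|\big).$$

It satisfies $|f|\le\mu$ on the real axis, and $|f(\theta)|\le2\exp(RLe^{|\operatorname{Im}\theta|})$ everywhere.

Let $y>0$ solve $\cosh y=\|\xi\|/L$. Then $f(-\mathrm iy)=F(\zeta(\xi))$ and $e^y\le CN$. Consequently $y+1\le C\log r$ and $RLe^{y+1}\le Cr^{1/d}$. Hadamard's three-lines theorem on the strip $-(y+1)\le\operatorname{Im}\theta\le0$ gives

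$$\frac1{4r}\le\mu^{1/(y+1)}\cdot2\exp(Cr^{1/d}).$$

Thus $\log(1/\mu)\le(y+1)(\log(8r)+Cr^{1/d})\le Cr^{1/d}\log r$. ∎

**Proof of Theorem 3(b).** The upper bound follows from part (a) and (2).

For the lower bound, choose $R_1>0$ with $\Pr(\|\omega_1\|\ge R_1)\ge3/4$. Put $M_1=4\,\mathbb E(1+\|\omega_1\|)^d$, which is finite by assumption. Both numbers depend only on $\Lambda$. By Markov's inequality, under any design the hypotheses of Lemma 11 hold with probability at least $1/2$.

On that event, $F$ is $R$-Lipschitz on $\mathbb R^p$, with $R\le Cr^{1/d}$. So $|F|\ge\mu/2$ on a spherical cap of normalized measure at least $c\min\{1,\mu/R\}^d$. By Fubini's theorem, the average of $\operatorname{Var}\widehat k(z)=\mathbb EF(z)^2$ over the sphere $\|z\|=L$ is at least $\exp(-Cr^{1/d}\log r)$.

For a ball of diameter $L$, this sphere lies in the closure of $\mathcal X-\mathcal X$. Lemma 1 completes the proof. ∎

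## E EXPLICIT DESIGNS AND COMPARISONS

### E.1 Proof of Theorem 4

**(a)** We condition independent frequencies on a good event, then restore the marginal with one more frequency. Draw $r-1$ independent frequencies, and let

$$\Gamma=\sup_{\|z\|\le L}\sum_{j<r}\big(k(z)-\cos\omega_j^\top z\big).$$

Symmetrization and the contraction inequality (Boucheron et al., 2013) give, with independent signs $\epsilon_j$,

$$\mathbb E\Gamma\le2L\,\mathbb E\Big\|\sum_{j<r}\epsilon_j\omega_j\Big\|\le2L\sqrt{rp\,\mathbb ES}.$$

Changing one frequency changes $\Gamma$ by at most two. By the bounded differences inequality, the event $\Gamma\le2L\sqrt{rp\,\mathbb ES}+\sqrt{2r\log r}$ has probability at least $1-1/r$.

Condition on this event. The common marginal becomes a law $\Lambda'\le\frac r{r-1}\Lambda$. Draw the last frequency from the probability measure $r\Lambda-(r-1)\Lambda'$. The expected empirical measure of the full list is $\Lambda$. For $\|z\|\le L$ we have $r\widehat k(z)\ge(r-1)\kappa-\Gamma-1$, which gives the stated slack.

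**(b)** We use the classical difference-set construction from the cosine problem of Chowla (1965). Let $m\ge2$ be the largest integer with $\binom m2\le r$. Draw one $S\sim\nu$ and independent standard Gaussian vectors $G_1,\dots,G_m$. Put $u_i=\sqrt{S/2}\,G_i$. Each difference $u_i-u_j$ with $i<j$ has law $\Lambda$, and

$$\sum_{i<j}\cos\big((u_i-u_j)^\top z\big)=\frac12\Big|\sum_je^{\mathrm iu_j^\top z}\Big|^2-\frac m2\ge-\frac m2 .$$

Complete the list with at most $m-1$ draws from $\Lambda$. Since $(m-1)^2\le2r$, we obtain $r\widehat k\ge-2(m-1)\ge-3\sqrt r$ everywhere.

**(c)** Independent frequencies have $\operatorname{Var}\widehat k\le1/r$, so Lemma 1 gives the upper bound.

For the lower bound, we average over Gaussian displacements, as Anonymous (2027) does. Let $G\sim N(0,I_p)$ be independent of an arbitrary design. The diagonal terms give

$$\mathbb E\,\widehat k(tG)^2=\frac1{2r^2}\sum_{i,j}\mathbb E\Big[e^{-t^2\|\omega_i-\omega_j\|^2/2}+e^{-t^2\|\omega_i+\omega_j\|^2/2}\Big]\ge\frac1{2r}.$$

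Also $k(tG)\to0$ almost surely as $t\to\infty$. Averaging the lower bound of Lemma 1 over $z=tG$ and letting $t\to\infty$ gives $V(\mathcal E)\ge1/2+c/(2r)$. ∎

### E.2 Proof of Corollary 5

In both designs, $\omega_j=\sqrt{S_j}R_j\theta_j$ with uniform unit directions $\theta_j$. The radii $R_j\sim\chi_p$ are independent of each other and of all scales and directions. Conditioning on the scales and directions gives, for $z\ne0$,

$$\operatorname{Var}\widehat k(z)\ge\frac1r\,\mathbb E\operatorname{Var}\big(\cos\omega_1^\top z\mid S_1,\theta_1\big).$$

The expectation is positive and does not depend on $r$. For finite $L$, apply Lemma 1 at a displacement of length $L$. For $L=\infty$, let $\|z\|\to\infty$. The expectation depends only on $\|z\|$ and tends to $1/2$ by the Riemann–Lebesgue lemma, so the same bound follows. The upper bound for independent frequencies follows from $\operatorname{Var}\widehat k\le1/r$.

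Now fix $r$, a nonzero $z\in\mathcal X-\mathcal X$ and $s\in(0,1)$. The radii have full support, so $q=\Pr((1-\widehat k(z))/2\ge s)$ is positive. By (1), every feasible ratio $v$ satisfies $q\,g_\varepsilon(\tau\sqrt{s/v})\le\delta$. Writing $\tau(\delta)=g_\varepsilon^{-1}(\delta)$, for $\delta<q$ this gives

$$v\ge s\,\tau(\delta)^2/\tau(\delta/q)^2 .$$

The formula for $g_\varepsilon'$ shows that $\log g_\varepsilon(t)\sim-\varepsilon^2/(2t^2)$ as $t\downarrow0$. Hence $\tau(\delta)/\tau(\delta/q)\to1$, and $\liminf_{\delta\to0}V(\mathcal E)\ge s$. Since $s<1$ is arbitrary and $V(\mathcal E)\le1$, the limit is one. ∎

## F APPROXIMATION ERROR AND DIMENSION

### F.1 Proof of Proposition 6

We stratify copies of one fixed design. Let $K$ be the closure of $\mathcal X-\mathcal X$. Represent a design of size $r_0$ with slack zero as a Borel function of a uniform variable $U\in[0,1]$. Let $H(U)\in C(K)$ be its kernel.

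For $r\ge2r_0$, write $r=qr_0+r'$ with $r_0\le r'<2r_0$. Draw independent $U_i$, uniform on $[(i-1)/q,i/q]$. Concatenate the corresponding $q$ lists with an independent design of size $r'$ and slack zero. The result has expected empirical measure $\Lambda$ and slack zero.

Let $\Pi_q$ denote averaging over each of the $q$ intervals. Independence gives

$$\sup_{z\in K}\operatorname{Var}\widehat k(z)\le\frac1q\int_0^1\|H(u)-\Pi_qH(u)\|_\infty^2\,du+\frac{4r_0^2}{r^2}.$$

The integral tends to zero, because the $\Pi_q$ are contractions on $L^2([0,1];C(K))$ and converge to the identity on the dense subspace of continuous functions. By Minkowski's inequality, $A$ is at most the left side. ∎

### F.2 Proof of Proposition 7

We may assume that $\log r\le p^{2/3}$. Align the cube with the axes, and let $s=L/\sqrt p$ be its side length. Slack zero and unbiasedness force $\widehat k(sx)=\kappa$ for all $x\in\{\pm1\}^p$, almost surely. Summing over the $2r$ vectors $\pm\omega_j$, this reads

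$$\sum_\omega\prod_{l=1}^p\big(\cos s\omega^{(l)}+\mathrm ix_l\sin s\omega^{(l)}\big)=2r\kappa .$$

Both sides are affine in each $x_l$, so the identity holds for all $x\in\mathbb C^p$.

Put $b=2\sqrt{\log(rp)}$. For large $p$, we have $b\le3p^{1/3}$ and $sb\le1$. A union bound and the law of large numbers show that, with positive probability,

$$\max_{j,l}|\omega_j^{(l)}|\le b,\qquad\|\omega_1\|_1\ge p/2,\qquad\|\omega_1\|_2^2\le2p .$$

On this event, choose $\mathrm ix_l=\operatorname{sign}(\omega_1^{(l)})/(2sb)$. Every factor is then at least $\cos1-1/2>0$. Each product is therefore at most $2r$.

On $[0,1]$ we have $\cos u\ge e^{-u^2}$, $\tan u\ge u$ and $1+u\ge e^{u/2}$. The product belonging to $\omega_1$ is thus at least

$$e^{-s^2\|\omega_1\|_2^2}\prod_l\Big(1+\frac{|\omega_1^{(l)}|}{2b}\Big)\ge\exp\Big(\frac p{8b}-2L^2\Big).$$

It follows that $\log(2r)\ge p^{2/3}/24-2L^2$. ∎
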